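# The Pair Pfaffian of Graphs: A Polynomial Invariant Beyond the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic graph features are usually made invariant by treating the nodes symmetrically at every step of their computation, and the power of such computations is limited by the Weisfeiler–Leman (WL) hierarchy. We show that efficiently computable polynomial invariants do not in general obey this limit. For every $n$ divisible by 24 we construct a polynomial of degree $O(n^2)$ which is invariant on all weighted, directed graphs with $n$ nodes, and which can be evaluated in $O(n^3\log^2 n)$ arithmetic operations. For large $n$ it takes opposite non-zero values on two simple graphs that $\lfloor n/240\rfloor$-dimensional WL cannot distinguish. It follows, unconditionally, that a polynomial invariant under the full symmetric group can have arithmetic circuits of polynomial size and yet require symmetric circuits of exponential size.

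## 1. Introduction

A learning algorithm whose inputs are graphs must ignore the order in which the nodes are listed. The algebraic way to ensure this is to use features which are polynomials in the entries of the adjacency matrix and are invariant under the symmetric group. The skew spectrum (Kondor & Borgwardt, 2008), the graphlet spectrum (Kondor et al., 2009) and the higher order spectra of Bellante et al. (2025) are all of this type. Such features are differentiable, and they remain exactly invariant when the edges carry real weights. The question behind this line of work is how much they can reveal about a graph in polynomial time.

There are two ways to make the question precise. One may require (a) that the whole computation respect the symmetry, or only (b) that its result do so. Case (a) is well understood. Equivariant networks are measured against the Weisfeiler–Leman hierarchy (Morris et al., 2019; Maron et al., 2019). Symmetric arithmetic circuits of polynomial size have the same distinguishing power as the fixed levels of this hierarchy (Dawar & Wilsenach, 2025; Grochow & Urisman, 2026). Their structure has also been described in terms of homomorphism counts (Dawar et al., 2026; Dwivedi et al., 2026).

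Several results suggest that (b) might be no stronger than (a). For permutation invariant polynomials of a vector, of polynomially bounded degree, the two agree up to polynomial overhead, by a theorem of Bläser and Jindal (2019). For fixed linear combinations of homomorphism counts, treewidth governs both the symmetric complexity and, conditionally, the unrestricted complexity (Curticapean et al., 2017). For immanants the two notions of tractability also match (Dawar et al., 2026). If they agreed for all invariant polynomials of a matrix, then the symmetric lower bound for the permanent (Dawar & Wilsenach, 2025) would prove $\mathrm{VP}\neq\mathrm{VNP}$.

In this paper we show that (b) is exponentially stronger. Our starting point is the representation of the symmetric group on pairs of nodes, which also underlies the skew spectrum. Besides inner products, this representation preserves an orientation. Hence the Pfaffian of any equivariant skew-symmetric operator on it is a graph invariant. For $n$ divisible by 24 we exhibit one such **pair Pfaffian** which costs $O(n^3\log^2 n)$ arithmetic operations and, for large $n$, separates two graphs that WL needs dimension linear in $n$ to separate (Theorem 3). We deduce an exponential gap between general and symmetric circuits. The gap persists for polynomials which, like the permanent, are invariant under independent permutations of rows and columns (Theorem 4).

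Our graphs are a modification of those of Cai, Fürer and Immerman (1992). Their construction already separates symmetric from general *Boolean* computation (Anderson & Dawar, 2017), but arithmetizing a Boolean circuit only guarantees invariance on zero-one inputs. The closest earlier result is that of Dawar and Wilsenach (2022), who used a construction of the same kind to prove that the determinant requires exponential size if the circuit is symmetric under independent *even* permutations of rows and columns. The idea that a determinantal sign can escape symmetric computation is theirs. However, the determinant changes sign under an odd row permutation, and under simultaneous permutations of rows and columns it has small symmetric circuits. What is new here is a way to obtain such a sign with invariance under the full symmetric group. We know of no earlier family of polynomial graph invariants computable in polynomial time and shown to exceed every fixed level of WL.

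## 2. Graph Invariants

We identify a weighted, directed graph on $n$ nodes with its adjacency matrix $A\in\mathbb R^{n\times n}$. The graph is **simple** if $A$ is a symmetric zero-one matrix with zero diagonal. Relabeling by $\pi\in\mathbb S_n$ gives $A^\pi=P_\pi AP_\pi^\top$, where $P_\pi$ is the permutation matrix of $\pi$. A **polynomial invariant** is a polynomial $q$ satisfying $q(A^\pi)=q(A)$ for every $\pi$ and every real matrix $A$.

### 2.1. Equivariant Vectors and Matrices

A vector $d(A)$ or a matrix $B(A)$ with polynomial entries is **equivariant** if

$$d(A^\pi)=P_\pi\, d(A),\qquad B(A^\pi)=P_\pi\, B(A)\,P_\pi^\top .$$

Examples are the all-ones vector $\mathbf 1$, the identity $I$, and $A$ itself. Equivariance is preserved by linear combinations, transposes, matrix products, outer products and entrywise products, which we denote by $\circ$. It is also preserved by applying a univariate polynomial to every entry.

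### 2.2. The Limits of Symmetric Computation

We write $k$-WL for the $k$-dimensional Weisfeiler–Leman algorithm. We only need its description by the **bijective pebble game**, played on two graphs of the same size with a fixed number of pairs of pebbles. In each round Spoiler picks up a pair, and Duplicator chooses a bijection $\varphi$ between the two node sets. Spoiler then places the pair on $x$ and $\varphi(x)$, for a node $x$ of his choice. Spoiler wins if the pebbled pairs fail to define an isomorphism between the subgraphs that they induce.

**Fact 1** (Cai et al., 1992; Hella, 1996) *Two simple graphs are indistinguishable by $k$-WL if and only if Duplicator can play forever in the game with $k+1$ pairs of pebbles.*

Such graphs have the same counts of induced subgraphs on at most $k+1$ nodes. Hence all polynomial invariants of degree at most $k/2$ agree on them.

An **arithmetic circuit** has the entries of $A$ and real constants as inputs, and sum and product gates of arbitrary fan-in. It is **symmetric** if, for every $\pi\in\mathbb S_n$, the map $A_{i,j}\mapsto A_{\pi(i),\pi(j)}$ on its inputs extends to an automorphism of the circuit.

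**Fact 2** (Dawar & Wilsenach, 2025) *For any sequence of symmetric circuits of size $2^{o(n)}$ there is a function $k(n)=o(n)$ such that the $n$-th circuit takes equal values on any two simple graphs with $n$ nodes which are indistinguishable by $k(n)$-WL.*

This is their translation of symmetric arithmetic circuits into symmetric threshold circuits, combined with their bound on the counting width of the latter.

## 3. Orientation and the Pfaffian

The **Pfaffian** of a skew-symmetric matrix $M$ of even order is a signed sum, over the perfect matchings of its index set, of the products of the matched entries. It is multiplicative over direct sums of blocks of even order, and satisfies

$$\operatorname{Pf}(M)^2=\det M,\qquad \operatorname{Pf}(QMQ^\top)=\det(Q)\operatorname{Pf}(M). \tag{1}$$

For diagonal blocks of even order with $G$ invertible, these properties give the elimination rule

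$$\operatorname{Pf}\begin{pmatrix}E&V\\-V^\top&G\end{pmatrix}=\operatorname{Pf}(G)\,\operatorname{Pf}(E+VG^{-1}V^\top). \tag{2}$$

By (1), the Pfaffian of an equivariant skew-symmetric $n\times n$ matrix changes sign under odd relabelings. The situation is different for matrices indexed by ordered pairs of nodes. The representation on pairs is

$$P_\pi\otimes P_\pi\;\cong\;2\rho_{(n)}\oplus3\rho_{(n-1,1)}\oplus\rho_{(n-2,2)}\oplus\rho_{(n-2,1,1)},$$

so it involves the same four irreducible representations as the skew spectrum. The property that we need is

$$\det(P_\pi\otimes P_\pi)=\det(P_\pi)^{2n}=1. \tag{3}$$

We build operators on pairs from two ingredients. For $d\in\mathbb R^n$, let $K[d]$ be the skew-symmetric $n^2\times n^2$ matrix with

$$K[d]_{(i,j),(j,i)}=d_i-d_j$$

and all other entries zero. For $B,C\in\mathbb R^{n\times n}$, the **probe** $Z[B,C]$ is the $n\times n^2$ matrix

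$$Z[B,C]_{a,(i,j)}=B_{a,i}\,C_{a,j}.$$

If row $a$ of $B$ is the indicator of $i$ and row $a$ of $C$ is the indicator of $j$, then row $a$ of the probe is the indicator of the pair $(i,j)$.

**Definition 1** *Let $n$ be even and let $d$ be an equivariant vector. Let $Z$ be the $mn\times n^2$ matrix obtained by stacking $m$ probes formed from equivariant matrices, and let $W$ be an $m\times m$ array of equivariant matrices. The corresponding **pair Pfaffian** is $\operatorname{Pf}(M)$, where*

$$M=K[d]+Z^\top(W-W^\top)Z \tag{4}$$

*and the pairs are ordered lexicographically.*

Write $P=P_\pi$. Relabeling by $\pi$ conjugates $K[d]$ by $P\otimes P$, conjugates $W$ by $I_m\otimes P$, and replaces $Z$ by $(I_m\otimes P)Z(P\otimes P)^\top$. It therefore conjugates $M$ by $P\otimes P$. Together with (1) and (3), this proves the following.

**Lemma 1** *Every pair Pfaffian is a polynomial invariant.*

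## 4. Graphs Made of Squares

We now describe the graphs to be separated. Fix a simple 3-regular **base graph** $F$ on $\{1,\dots,h\}$, where $h$ is necessarily even. We speak of *vertices* of $F$, and of *nodes* of the graphs built from it.

### 4.1. The Construction

A square has four **corners** $i\in\mathbb Z_4$ and eight **darts** $(i,j)$ with $j=i\pm1$. The dart $a=(i,j)$ has **tail** $i$, **head** $j$ and **reverse** $\bar a=(j,i)$. Define three sign functions on darts by

$$\chi_1(i,j)=(-1)^i,\qquad \chi_2(i,i\pm1)=\pm1,\qquad \chi_3=\chi_1\chi_2 .$$

The pair $(\chi_1,\chi_2)$ takes each of its four values on exactly two darts, which differ by the half-turn $i\mapsto i+2$. Thus $1,\chi_1,\chi_2,\chi_3$ form an orthogonal basis for the functions on darts that are fixed by the half-turn.

For each vertex $v$ take a **gadget** of twelve nodes, namely the corners and darts of a square. Assign $\chi_1,\chi_2,\chi_3$ bijectively to the three edges of $F$ at $v$. Let $\chi_{v,e}$ be the function assigned to $e$, regarded as a vector supported on the darts of $v$.

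**Definition 2** *For $b\in\{\pm1\}^{E(F)}$, the simple graph $\mathcal G_b$ has the $n=12h$ gadget nodes and the following edges:*

1. *within each gadget, every corner is joined to the opposite corner, and every dart is joined to its tail and to its reverse;*
2. *for all $u<v$, every corner of $u$ is joined to every dart of $v$;*
3. *for each edge $e=uv$ of $F$, a dart $a$ of $u$ is joined to a dart $a'$ of $v$ when $\chi_{u,e}(a)\,\chi_{v,e}(a')=b_e$.*

The third rule is the parity constraint of Cai, Fürer and Immerman. The second makes the gadgets recognizable by degree. Counting neighbors shows that the corners and the darts of $v$ have degrees

$$\alpha_v=3+8(h-v)\qquad\text{and}\qquad\beta_v=2+12+4(v-1), \tag{5}$$

respectively. The $\alpha_v$ are odd and the $\beta_v$ are even, so these $2h$ numbers are distinct.

We write $\mathcal G_+$ for the graph with all signs positive, and $\mathcal G_e$ for the graph whose only negative sign is at $e$. We fix an edge $e_0$ and set $\mathcal G_-=\mathcal G_{e_0}$.

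### 4.2. Moving the Negative Sign

The rotation $i\mapsto i+1$ multiplies $(\chi_1,\chi_2,\chi_3)$ by the signs $(-,+,-)$. The reflection $i\mapsto-i$ multiplies them by $(+,-,-)$, and the composition of the two by $(-,-,+)$. Applied to a single gadget, each of these maps preserves the edges given by rules 1 and 2. Hence for any two edges of $F$ at $v$, some permutation of the gadget of $v$ is an isomorphism from $\mathcal G_b$ to the graph with those two signs reversed. Composing such maps along a path gives the following property.

> $(*)$ If $e$ and $e'$ are edges of a connected subgraph $\Gamma$ of $F$, there is an isomorphism $\mathcal G_{e'}\to\mathcal G_e$ which maps every gadget to itself and fixes all nodes outside the gadgets of $\Gamma$.

This is all that the usual pebbling argument requires. We include the argument because our gadgets are not the usual ones.

**Lemma 2** *For every sufficiently large even $h$ there is a base graph for which $\mathcal G_+$ and $\mathcal G_-$ are indistinguishable by $\lfloor h/20\rfloor$-WL.*

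**Proof.** For large even $h$ there is a 3-regular graph $F$ in which every set of $s\le h/2$ vertices has at least $s/6$ outgoing edges (Bollobás, 1988). Let $k=\lfloor h/20\rfloor+1$, so that $k<h/19$ for large $h$. If all components of $F-U$ have at most $h/2$ vertices, then counting the edges entering $U$ gives $(h-|U|)/6\le3|U|$, that is, $|U|\ge h/19$. So for $|U|\le k$ the graph $F-U$ has a unique component $\Gamma(U)$ with more than $h/2$ vertices. If $U\subseteq U'$ and $|U'|\le k$, then $\Gamma(U')\subseteq\Gamma(U)$.

Consider the game on $\mathcal G_+$ and $\mathcal G_-$ with $k$ pairs of pebbles. Let $U$ be the set of vertices whose gadgets carry a pebble. Duplicator maintains an edge $e$ of $\Gamma(U)$ and a gadget preserving isomorphism $\psi\colon\mathcal G_e\to\mathcal G_-$ which takes each pebbled node to its partner. Initially $e=e_0$ and $\psi$ is the identity. The graphs $\mathcal G_e$ and $\mathcal G_+$ differ only between two unpebbled gadgets, so Spoiler has not won while this condition holds.

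Picking up a pair preserves the condition and leaves $|U|\le k-1$. For each vertex $v$, choose an edge $e_v$ of $\Gamma(U\cup\{v\})$. By $(*)$ applied to $\Gamma(U)$, there is a gadget preserving isomorphism $\sigma_v\colon\mathcal G_{e_v}\to\mathcal G_e$ fixing all pebbled nodes. Duplicator plays the bijection which agrees with $\psi\sigma_v$ on the gadget of $v$, for every $v$. If Spoiler then plays in the gadget of $v$, the condition holds again with $e_v$ and $\psi\sigma_v$. Fact 1 completes the proof. ■

## 5. The Pair Pfaffian of Graphs

We will see that the product of the signs $b_e$ can be read from the Pfaffian of a matrix indexed by the darts. By itself this does not give an invariant, because that Pfaffian depends on how the darts are ordered. The corners provide the remedy. Each dart corresponds to a pair of consecutive corners, so the darts can be placed inside the set of all pairs, which is canonically oriented by (3). All remaining pairs can be matched off in a way that does not depend on $b$.

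To carry this out by polynomials, let $n=12h$ with $h$ even, let $A$ be any real $n\times n$ matrix, and put $d=A\mathbf 1$. Consider Lagrange interpolation on the $2h$ numbers (5). Let $c_v$ and $f_v$ be the vectors obtained by applying the basis polynomials of $\alpha_v$ and of $\beta_v$, respectively, to each entry of $d$. Define

$$
\begin{aligned}
J&=A\circ\sum_v\big(c_vc_v^\top+f_vf_v^\top\big), & T&=A\circ\sum_v f_vc_v^\top,\\
H&=JT, & R&=HT^\top-A\circ\sum_v f_vf_v^\top,\\
Y&=R+(4A+\mathbf 1\mathbf 1^\top)\circ\sum_{u<v}f_uf_v^\top .
\end{aligned}
\tag{6}
$$

Here $u$ and $v$ index interpolation polynomials rather than nodes, so all five matrices are equivariant. Their definitions do not refer to any base graph.

**Definition 3** *For $n$ divisible by 24, let $q_n(A)=\operatorname{Pf}(M)$, where*

$$M=K[d]+(N-N^\top)+Z[T,H]^\top(Y-Y^\top)\,Z[T,H], \tag{7}$$

$$N=\sum_{s=0}^{3}Z[I,R^s]^\top Z[I,R^sJ],\qquad R^0=I .$$

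This is a pair Pfaffian with nine probes, in which each block of $W$ is $0$, $I$ or $Y$. By Lemma 1 it is a polynomial invariant.

For the rest of this section $A$ is the adjacency matrix of $\mathcal G_b$, under a numbering of the nodes that does not depend on $b$. By (5), $c_v$ and $f_v$ are the indicators of the corners and of the darts of $v$. We say that a matrix *sends* $x$ to $y$ if its row $x$ is the indicator of $y$. Definition 2 then gives the following.

- $J$ sends each corner to the opposite corner, and each dart to its reverse.
- $T$ sends each dart to its tail, and $H$ sends it to its head.
- $R$ sends the dart $(i,i\pm1)$ to its **successor** $(i\pm1,i\pm2)$. Indeed, row $a$ of $HT^\top$ marks the two darts whose tail is the head of $a$, and the subtraction in (6) removes $\bar a$.

The rows of $T$, $H$ and $R$ indexed by corners are zero. Among $d$ and the matrices (6), only $Y$ depends on $b$. Let $S_b$ be the restriction of $Y-Y^\top$ to the darts.

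**Lemma 3** *We have $q_n(\mathcal G_b)=\kappa\operatorname{Pf}(S_b)$, where $\kappa\ne0$ does not depend on $b$.*

**Proof.** Divide the ordered pairs of nodes into three types:

1. pairs of nodes of different degrees;
2. pairs of darts of one gadget, and pairs of equal or opposite corners of one gadget;
3. pairs of consecutive corners of one gadget.

By (5), every pair is of exactly one type. We show that the three terms of (7) are supported on the three corresponding diagonal blocks.

The matrix $K[d]$ is supported on type 1. There it is a direct sum of invertible $2\times2$ blocks, each coupling $(i,j)$ with $(j,i)$.

For a dart $a$, let $a_s$ be its $s$-th successor. As $s$ runs from 0 to 3, $a_s$ runs through the four darts of the gadget with the same direction as $a$, and $\bar a_s$ runs through the other four. The matrix $N$ has a 1 in row $(a,a_s)$ and column $(a,\bar a_s)$ for every $a$ and $s$. Its $s=0$ term also contributes a 1 in row $(i,i)$ and column $(i,i+2)$ for every corner $i$. It has no other non-zero entries. Every pair of type 2 occurs exactly once in this list, as a row or as a column. So $N-N^\top$ is supported on type 2, where it is a direct sum of invertible $2\times2$ blocks.

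Finally, row $a$ of $Z[T,H]$ is the indicator of the pair formed by the tail and head of $a$, and the rows indexed by corners are zero. This is a bijection between darts and pairs of type 3. The last term of (7) is therefore a copy of $S_b$ on type 3.

Neither the first two blocks nor the permutation which sorts the pairs into these blocks depends on $b$. The claim follows from (1). ■

**Lemma 4** *We have $\operatorname{Pf}(S_b)=\kappa'\prod_e b_e$, where $\kappa'\neq0$ does not depend on $b$.*

**Proof.** We restrict all vectors and matrices to the darts. If $e=uv$ is an edge of $F$, the block of $A$ between the darts of $u$ and those of $v$ is

$$\tfrac12\big(f_uf_v^\top+b_e\,\chi_{u,e}\chi_{v,e}^\top\big).$$

For distinct non-adjacent $u$ and $v$ this block is zero. Let $\tau$ be the skew-symmetric $h\times h$ matrix whose entry $\tau_{u,v}$, for $u<v$, is 3 if $uv\in E(F)$ and 1 otherwise. Then (6) gives

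$$S_b=(R-R^\top)+\sum_{u,v}\tau_{u,v}\,f_uf_v^\top+2\!\!\sum_{e=uv,\ u<v}\!\! b_e\big(\chi_{u,e}\chi_{v,e}^\top-\chi_{v,e}\chi_{u,e}^\top\big). \tag{8}$$

On the darts $R$ is a permutation matrix, $R^2$ is the half-turn of every gadget, and $R^\top=R^3$. We split the space into the two eigenspaces of $R^2$, each of dimension $4h$.

On the $-1$ eigenspace, $R-R^\top=2R$ is invertible and the other terms of (8) vanish. On the $+1$ eigenspace $R-R^\top=0$, and the vectors $f_v/\sqrt8$ and $\chi_{v,e}/\sqrt8$ form an orthonormal basis. Hence an orthogonal change of basis, independent of $b$, brings $S_b$ to the form

$$2R\big|_{R^2=-I}\;\oplus\;8\tau\;\oplus\bigoplus_{e\in E(F)}\begin{pmatrix}0&16\,b_e\\-16\,b_e&0\end{pmatrix}.$$

It remains to check that $\operatorname{Pf}(\tau)\neq0$. This Pfaffian is a sum of $(h-1)(h-3)\cdots1$ odd integers, so it is odd. ■

The two lemmas determine $q_n$ on our graphs up to a constant.

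**Theorem 1** *For every simple 3-regular graph $F$ on $h$ vertices, with $n=12h$ and the gadgets fixed as in Section 4.1, there is a constant $\kappa_F\neq0$ such that*

$$q_n(\mathcal G_b)=\kappa_F\prod_{e\in E(F)}b_e\qquad\text{for all }b.$$

*In particular, $q_n(\mathcal G_+)=-q_n(\mathcal G_-)\ne0$.*

The gadget was chosen for the way its symmetries act on pairs. The pairs of darts form eight isomorphic orbits, which can be matched in twos. The pairs of corners form three orbits: equal, opposite and consecutive. The first two are matched with each other, and the one left over is the copy of the darts that we need.

## 6. Computational Considerations

Since $M$ has order $n^2$, direct elimination computes its Pfaffian in $O(n^6)$ operations. However, (4) is a matrix with at most one non-zero entry per row plus a matrix of rank $O(n)$, and this allows a much faster algorithm. We count exact arithmetic operations on real numbers. As in Gaussian elimination, divisions and tests for zero are allowed.

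We use the following result of Gerasoulis et al. (1987). Given distinct numbers $z_1,\dots,z_\ell$ and weights $w_1,\dots,w_\ell$, all $\ell$ sums $\sum_{j\ne i}w_j/(z_i-z_j)$ can be computed in $O(\ell\log^2\ell)$ operations.

**Lemma 5** *For fixed $m$, a pair Pfaffian can be computed from $d$, $W$ and the matrices defining its probes in $O(n^3\log^2n)$ operations.*

**Proof.** Let $r=mn$, let $\Sigma=W-W^\top$, and let $\mathcal D=\{(i,j):d_i=d_j\}$. The rank of $M$ is at most $n^2-|\mathcal D|+r$. If $|\mathcal D|>r$ the answer is zero, so assume $|\mathcal D|\le r$. Consider the bordered matrix

$$\widetilde M=\begin{pmatrix}K[d]&Z^\top&0\\-Z&0&I\\0&-I&\Sigma\end{pmatrix}. \tag{9}$$

Its lower right block of order $2r$ has Pfaffian $(-1)^{r(r-1)/2}$ and inverse $\left(\begin{smallmatrix}\Sigma&-I\\I&0\end{smallmatrix}\right)$. By (2),

$$\operatorname{Pf}(\widetilde M)=(-1)^{r(r-1)/2}\operatorname{Pf}(M).$$

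We evaluate the left hand side by eliminating the pairs outside $\mathcal D$. Let $K_1$ be the block of $K[d]$ on these pairs, and let $Z_1$ consist of the corresponding columns of $Z$. The matrix $K_1$ is a direct sum of invertible $2\times2$ blocks. Its Pfaffian and the sign of the necessary reordering take $O(n^2)$ operations. By (2), what remains is a matrix of order at most $3r$, in which the middle block of (9) has been replaced by $Z_1K_1^{-1}Z_1^\top$ and the other entries are unchanged.

Every row of $Z$ has the form $x\otimes y$. The entry of the new block belonging to rows $x\otimes y$ and $x'\otimes y'$ is

$$\sum_{i,j:\ d_i\ne d_j}\frac{(x_iy'_i)\,(y_jx'_j)}{d_j-d_i}. \tag{10}$$

After merging the indices with equal values of $d$, the result quoted above evaluates (10) in $O(n\log^2n)$ operations. There are $r^2$ such entries. The remaining Pfaffian takes $O(r^3)$ operations, by repeated use of (2) with $2\times2$ pivots. ■

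Evaluating (10) term by term instead gives an elementary $O(n^4)$ algorithm.

**Theorem 2** *The invariant $q_n$ has rational coefficients and degree $O(n^2)$. It can be evaluated on any real matrix in $O(n^3\log^2n)$ operations. It also has algebraic branching programs, and hence division-free arithmetic circuits, of size polynomial in $n$.*

**Proof.** The vectors $c_v,f_v$, the matrices (6) and the products $R^s$, $R^sJ$ take $O(n^3)$ operations, using partial sums of the $f_u$ for the sum over $u<v$. Lemma 5 now gives the running time.

In (9) the entries of $K[d]$ have degree at most 1, and all other entries have degree $O(n)$. A perfect matching has at most $2r=18n$ edges meeting the last $2r$ indices. Thus every term of $\operatorname{Pf}(\widetilde M)$ has degree at most $n^2/2+18n\cdot O(n)$.

The entries of $M$ have formulas of constant depth and polynomial size, with rational constants. The Pfaffian has branching programs of polynomial size (Mahajan et al., 2004). Substituting the former into the latter proves the last claim. ■

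Lemma 2 and Theorems 1 and 2 together give our main result.

**Theorem 3** *For every sufficiently large $n$ divisible by 24, $q_n$ is a polynomial invariant of degree $O(n^2)$, computable in $O(n^3\log^2n)$ arithmetic operations, which takes opposite non-zero values on two simple graphs with $n$ nodes that are indistinguishable by $\lfloor n/240\rfloor$-WL.*

On these two graphs all polynomial invariants of degree at most $n/480$ agree, including the skew spectrum and its generalizations up to that order. Any model whose power is bounded by $\lfloor n/240\rfloor$-WL fails to predict even the sign of $q_n$ on one of them.

### 6.1. The Cost of Symmetric Computation

The algorithm of Lemma 5 breaks the symmetry when it chooses pivots. The next theorem shows that small circuits for $q_n$ must also break it. It applies as well to **matrix-symmetric** polynomials, those satisfying $p(P_\pi XP_\sigma^\top)=p(X)$ for all $\pi,\sigma\in\mathbb S_n$, which are the setting of Dawar et al. (2026) and Dwivedi et al. (2026).

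**Theorem 4** *Let $n$ range over the large multiples of 24.*

1. *Every symmetric circuit for $q_n$ has size $2^{\Omega(n)}$, whereas $q_n^2$ has symmetric circuits of polynomial size.*
2. *There are matrix-symmetric polynomials $p_n$ of degree $O(n^3)$, with branching programs of polynomial size, for which every symmetric circuit has size $2^{\Omega(n)}$. This holds even though the circuit is only required to respect simultaneous permutations of rows and columns.*

**Proof.** We first show that any symmetric circuit which agrees with $q_n$ on simple graphs has size $2^{\Omega(n)}$. Otherwise there would be such circuits of size $2^{o(n)}$ for an infinite set of multiples of 24. Take constant circuits for all other $n$. Fact 2 then contradicts Theorem 3.

The operations of Section 2.1, the probes, and the products in (7) can all be implemented with gates indexed by tuples of boundedly many nodes, so that $\mathbb S_n$ acts on the gates through their indices. The same is true of the powers $M^j$ for $j\le n^2$. Their traces are computed at gates fixed by $\mathbb S_n$, and Newton's identities express $q_n^2=\det M$ in terms of these traces by a circuit of polynomial size. This is the method used for the determinant by Dawar and Wilsenach (2025), and it completes part 1.

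For part 2, let $\theta$ be the polynomial of degree less than $2n$ which is 0 on $\{0,\dots,n-1\}$ and 1 on $\{2n,\dots,3n-1\}$. Let $\Theta$ apply $\theta$ to the off-diagonal entries of a matrix and set its diagonal to zero. Define

$$p_n(X)=q_n\big(\Theta(XX^\top)\big).$$

Permuting the columns of $X$ leaves $XX^\top$ unchanged, and permuting the rows relabels it. So $p_n$ is matrix-symmetric, and the upper bounds follow from Theorem 2.

If $A$ is simple and $X=A+nI$, then for $i\ne j$

$$[XX^\top]_{i,j}=[A^2]_{i,j}+2nA_{i,j},\qquad 0\le[A^2]_{i,j}<n .$$

Hence $\Theta(XX^\top)=A$ and $p_n(A+nI)=q_n(A)$. Adding $n$ to each diagonal input turns a symmetric circuit for $p_n$ into a symmetric circuit, with $O(n)$ extra gates, which agrees with $q_n$ on simple graphs. The first paragraph of the proof applies. ■

Factors of polynomials with small circuits and polynomial degree again have small circuits (Kaltofen, 1989). Part 1 shows that this fails exponentially for symmetric circuits, even when the factor is an invariant square root.

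### 6.2. What the Pfaffian Does Not Give

The invariant $q_n$ is far from complete. By the rank argument in Lemma 5, it vanishes whenever more than $9n$ ordered pairs of nodes have equal degrees. We also make no claim about the unmodified graphs of Cai, Fürer and Immerman, since our proof depends on the corners.

There is a limit to what can be gained by using many pair Pfaffians. Let $M$ and $M'$ be skew-symmetric of order $2\ell$, with $M$ invertible. The polynomial

$$g(t)=\operatorname{Pf}(M^{-1}+tM')\big/\operatorname{Pf}(M^{-1})$$

satisfies $g(0)=1$ and $g(t)^2=\det(I+tMM')$, and these conditions determine it. Its coefficient of $t^\ell$ is $(-1)^\ell\operatorname{Pf}(M)\operatorname{Pf}(M')$. So the product of two pair Pfaffians is determined by the traces of the powers of $MM'$. If their ingredients are computed symmetrically, any collection of pair Pfaffians therefore adds at most one common sign to the symmetrically computable features. Theorem 3 shows that recovering this sign symmetrically can take exponential size.

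## 7. Conclusions

We have constructed a polynomial graph invariant whose arithmetic cost is nearly cubic, and which separates graphs that require Weisfeiler–Leman dimension linear in the number of nodes. It uses the same irreducible representations as the skew spectrum, together with the fact that relabeling preserves the orientation of the space of pairs. For learning on graphs, this shows that an exactly invariant polynomial feature can lie outside the reach of every architecture bounded by a fixed level of WL and still be cheap to compute. For algebraic complexity, it shows that there is no efficient general way to symmetrize circuits for invariant polynomials of a matrix. It remains open whether efficient polynomial invariants can split a class of graphs indistinguishable by WL of linear dimension into exponentially many parts.
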